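# Five Chunks Are Enough: Guru–Follower Dynamics under Positive Dependence

Claude

*Autonomous unpublished manuscript*

In the Collaborative Discovery model of Ben-Sasson and Saig, a guru keeps a follower by out-predicting him, and she decides the order in which attributes are discussed. We ask whether she can keep a follower who has a small but nonzero memory span, when the attributes all reinforce one another. We answer this question for Gaussian attributes with nonnegative partial correlations, in three parts.

First, we show that an omniscient guru beats a follower of span $m$ by only $O(1/m)$ bits per round. This holds in every order, for any number of attributes and any condition number, and the rate is optimal. Equivalently, in every order these Gaussians have a Vecchia approximation with $m$ parents per variable and Kullback–Leibler divergence $O(n/m)$.

Second, we obtain explicit numbers for the scoring rule that Ben-Sasson and Saig used for linear codes. A follower of span five always leaves, while a follower of span one can be kept indefinitely.

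Third, we locate the limit of the effect. The $O(1/m)$ bound extends to all walk-summable Gaussians, and fails completely just outside that class, even when no covariance is negative.

## 1. Introduction

Nebuchadnezzar did not trust advisers who only elaborated on what he had just told them. *"Tell me the dream,"* he demanded, *"and I shall know that ye can shew me the interpretation thereof"* [Daniel 2:9]. A follower who can reason from a few known facts is much harder to impress than one who cannot.

Ben-Sasson and Saig [BS17] modeled the difference between a guru and her follower by their *memory spans*, the number of disclosed facts that each can use in a forecast. They studied the retention complexity of linear codes against a follower of span zero. Their motivating example, however, is quite unlike a code. It consists of the ages at which a child reaches various milestones, and a child who is early in one tends to be early in others. The followers are parents, whose span is traditionally put at seven, plus or minus two [Mil56].

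This suggests a question. *Can a positively dependent phenomenon sustain a guru at all, once the follower remembers a few things?* In a single round her advantage can be arbitrarily large, since she can pool many weak clues. She also sets the agenda, and may try to arrange for many such rounds. We prove that no agenda achieves this.

**Roadmap** Section 1.1 fixes the model, and Sections 1.2–1.4 state the results. Section 1.5 compares them with earlier work, and Section 1.6 lists what is left open. The proofs occupy Sections 2–4.

### 1.1. The Gaussian Attributes model

A *phenomenon* is a centered Gaussian vector $X=(X_1,\dots,X_n)$ with positive definite precision (inverse covariance) matrix $\Theta$.

**Definition 1.1** (Attractive Phenomenon)**.** *$X$ is* attractive *if $\Theta_{uv}\le0$ for all $u\ne v$.*

This says that all partial correlations are nonnegative, and is the Gaussian case of multivariate total positivity [KR83]. Examples include noisy measurements of a common factor, and the Gaussian free field of any weighted graph.

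Attributes are disclosed one at a time, in an order chosen by the guru. We number them in that order. In round $t$ the guru announces the conditional density $p$ of $X_t$ given at most $m_g$ earlier attributes. The follower forms the conditional density $q$ given at most $m$ earlier attributes. His retention parameter then changes by

$$\mathcal S_\lambda(p,q,x)=\lambda\log_2p(x)-\lambda\log_2q(x)-1,\qquad\lambda>0.$$

The rule $\mathcal S_{\rm bin}$ of [BS17] is the case $\lambda=2$. Following [BS17, Definitions 1.5 and 1.6], let $r_t$ be $r_0$ plus the first $t$ expected scores. The *retention complexity* $r_{\mathcal S_\lambda,m_g,m}(X)$ is the least $r_0$ for which the guru can keep every $r_t$ nonnegative, whichever attributes the follower consults.

**Definition 1.2** (Advantage Ratio)**.** *For a given order, the* advantage ratio *in round $t$ is*

$$\rho_t(m)=\min_{J\subseteq[t-1],\ |J|\le m}\ \frac{\operatorname{Var}(X_t\mid X_J)}{\operatorname{Var}(X_t\mid X_1,\dots,X_{t-1})}.$$

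By the formula for Gaussian entropy, a guru of unbounded span, facing the follower's best choice, has expected score

$$\tfrac\lambda2\log_2\rho_t(m)-1.\tag{1.1}$$

### 1.2. The value of a long memory

Our main result determines the largest possible average advantage, up to a constant factor.

**Theorem 1.1** (No Order Helps the Guru Much)**.** *There is an absolute constant $C$ such that, for every attractive phenomenon, every order and every $m\ge1$,*

$$\frac1n\sum_{t=1}^n\rho_t(m)\le1+\frac Cm.\tag{1.2}$$

*Hence $r_{\mathcal S_\lambda,\infty,m}(X)\ge n/2$ whenever $m\ge2C\lambda$. Conversely, there are attractive phenomena for which the average in (1.2) tends to $1+\frac1{m+1}$ as $n\to\infty$, and whose retention complexity stays bounded whenever $m+1<\lambda/2$.*

Thus the span at which followers become impossible to keep grows linearly with $\lambda$.

The theorem also has a statistical reading. The product of the follower's best forecasts is a *Vecchia approximation* of $X$ [Vec88], that is, a Gaussian Bayesian network of in-degree at most $m$. The Kullback–Leibler divergence of $X$ from it is $\frac12\sum_t\ln\rho_t(m)\le Cn/(2m)$.

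### 1.3. Seven, minus two

Our constant $C$ is large, so Theorem 1.1 says little about human followers. A different argument reaches the bottom of Miller's range.

**Theorem 1.2** (Five Chunks Suffice, One Does Not)**.**

1. *For every attractive phenomenon and every order, $\frac1n\sum_t\rho_t(5)<1.985$. Under $\mathcal S_2$, a follower of span five has $r_t\le r_0-t/100$ for all $t$, against any guru. In particular, $r_{\mathcal S_2,\infty,5}(X)\ge n/100$.*
2. *There are arbitrarily large attractive phenomena with $r_{\mathcal S_2,54,1}(X)\le55$.*

### 1.4. Beyond attractive phenomena

Rescale the attributes so that $\Theta=I-M$, where $M$ has zero diagonal. The *walk radius* of $X$ is the spectral radius of the entrywise absolute value $|M|$. Phenomena of walk radius below one are called *walk-summable* [MJW06], and include all attractive ones.

**Theorem 1.3** (The Threshold Is Walk-Summability)**.**

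1. *If $X$ is walk-summable, then $\frac1n\sum_t\ln\rho_t(2m)\le2C/m$ for every order and every $m\ge1$.*
2. *For all $m\ge1$ and $\lambda,\varepsilon>0$, there are arbitrarily large phenomena with nonnegative covariances, walk radius below $1+\varepsilon$, and $r_{\mathcal S_\lambda,m+1,m}(X)\le m+1$.*

### 1.5. Related work

Sharan, Kakade, Liang and Valiant [SKLV18] show that remembering the last $m$ observations costs $O(\mathcal I/m)$ per round, where $\mathcal I$ bounds the mutual information between past and future. In our setting $\mathcal I$ can be linear in $n$.

The accuracy of Vecchia approximations is known to depend on the order [Gui18]. Schäfer, Katzfuss and Owhadi [SKO21] obtain small *total* divergence with polylogarithmically many parents, for Green's functions of elliptic operators in fixed dimension and a maximin order; see also [KSGK24]. We bound the divergence per variable, and need neither geometry nor a good order.

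Closest in technique is approximate Gaussian elimination for Laplacians. That literature obtains spectral approximations, but selects the elimination order, either by design [KLP+16] or at random [KS16, BKZ26]. Kyng and Sachdeva [KS16] exploit the triangle inequality for effective resistance, together with the fact that a random vertex has small expected load. These ideas readily give (1.2) on average over a *random* order. Our contribution is the worst order, for which we know of no earlier bound on the average advantage that is independent of both $n$ and the condition number.

We also borrow Maurey's sampling argument [Pis81], Foster's identity [Fos49] and Gremban's double cover [Gre96]. Inequality (3.1) below is the spanning-tree case of an entropy bound in [AOV18].

### 1.6. Discussion of main contributions and future directions

The new ingredients are Lemmas 2.2 and 3.1, two inequalities that hold for every elimination order of every electrical network. Three questions remain.

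1. The least span that can never be retained under $\mathcal S_2$ is 2, 3, 4 or 5. We have not determined which.
2. What is the best constant in (1.2)?
3. Our follower knows which attributes to consult. How much does he lose by always consulting the $m$ that are most correlated with the next one?

## 2. The Value of a Long Memory

This section proves Theorem 1.1.

### 2.1. Preliminaries and Notations

We write $A\lesssim B$ when $A\le cB$ for an absolute constant $c$. Random variables are treated as vectors in $L^2$.

**Networks** If $X$ is attractive, then $\Theta^{-1}$ is entrywise nonnegative, so $h=\Theta^{-1}\mathbf 1$ is positive. Replacing each $X_u$ by $X_u/h_u$ preserves the ratios $\rho_t(m)$ and makes the row sums of $\Theta$ positive. Add a *ground* vertex $0$, with $X_0=0$. We may then assume that $X$ has density proportional to $e^{-\mathcal E(x)/2}$, where

$$\mathcal E(f)=\sum_{0\le u<v\le n}w_{uv}\|f(u)-f(v)\|^2,\qquad w_{uv}\ge0.$$

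We allow $f$ to take values in any Hilbert space. Put $R(u,v)=\|X_u-X_v\|^2$, and write $R_e=R(u,v)$ for an edge $e=uv$.

**Elimination** Let $w^n=w$. For $t=n,\dots,1$ and distinct $j,j'\in\{0,\dots,t-1\}$, define

$$d_t=\sum_{j<t}w^t_{tj},\qquad K_t(j)=\frac{w^t_{tj}}{d_t},\qquad w^{t-1}_{jj'}=w^t_{jj'}+d_tK_t(j)K_t(j').\tag{2.1}$$

The symbols $\mathbb E_t$ and $\Pr_t$ refer to independent indices $j,j'\sim K_t$. Set

$$\nabla_tf=\sqrt{d_t}\,\big(\mathbb E_tf(j)-f(t)\big).$$

The following facts are standard, and are proved in Appendix A.

**Claim 2.1.**

- (a) *$X_t=\mathbb E_tX_j+\xi_t$, where $\xi_t$ is independent of $X_1,\dots,X_{t-1}$ and has variance $1/d_t$. Also $\det\Theta=\prod_td_t$.*
- (b) *$\mathcal E(f)=\sum_t\|\nabla_tf\|^2$, and $\mathcal E(f)\ge d_t\,\mathbb E_t\|f(j)-f(t)\|^2$ for each $t$.*
- (c) *If $P$ is an orthogonal projection of $\operatorname{span}(X_1,\dots,X_n)$, then $\mathcal E(u\mapsto PX_u)=\operatorname{rank}P$. In particular, $\sum_ew_eR_e=n$.*
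- (d) *$R$ is a metric. For every $S\subseteq[n]$, the function $u\mapsto\operatorname{Var}(X_u\mid X_S)$ is 1-Lipschitz with respect to $R$.*

By (a), the follower's task is to approximate the average $\mathbb E_tX_j$ using $m$ of its terms. Sampling them from $K_t$ would work if $\sum_td_t\mathbb E_tR(t,j)$ were $O(n)$. That holds in expectation for a random order, but in a bad order the sum can be of order $n^2$. (Attach the center of a star to the end of a long path of very heavy edges. Disclose the leaves, and then the path toward the center.) We will instead bound the smaller sum of the $y_t^2$, where

$$y_t=\sqrt{d_t}\;\mathbb E_t\sqrt{R(t,j)}.$$

The argument has three steps:

1. We show that *hubs*, vertices with much weight on long edges, lie close to a small set (Lemma 2.1).
2. From these sets we build test functions whose contributions at different scales have the same sign. This bounds $\sum_ty_t^2$ with no loss for the number of scales (Lemma 2.2).
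3. We convert the bound into a forecast by importance sampling.

### 2.2. Hubs Are Rare

A *scale* is a number in $2^{\mathbb Z}$. Sums over $s$ or $\sigma$ range over scales. Define

$$z_t(s)=\sqrt{d_t/s}\;\mathbb E_t\min\{R(t,j),s\},\qquad\mu(x)=\min\{x,1/x\}^{1/4}.$$

**Lemma 2.1** (Covering)**.** *There are sets $[n]\supseteq S_{s,1}\supseteq S_{s,2}\supseteq\cdots$ with $\sum_s|S_{s,k}|\lesssim8^{-k}n$, such that for all $t$, $s$ and $k\ge1$,*

$$\operatorname{Var}(X_t\mid X_{S_{s,k}})\le2^{-k}s/9\qquad\text{or}\qquad z_t(s)\le2^{75k}\mu(d_ts).\tag{2.2}$$

*Proof.* Let $\tau_t(\sigma)=\sigma d_t\Pr_t[R(t,j)\ge\sigma]$. For an integer $l\ge1$, call $t$ a *$(\sigma,l)$-hub* if $\tau_t(\sigma)\ge2^{5l}$. Let $N_{\sigma,l}$ be a maximal set of such hubs with pairwise $R$-distances greater than $\delta=2^{-l}\sigma/9$.

For $c\in N_{\sigma,l}$, let $\varphi_c(u)=(1-2R(c,u)/\delta)_+$. This function equals 1 at $c$ and vanishes at distance $\sigma$ or more. So Claim 2.1(b) gives $\mathcal E(\varphi_c)\ge2^{5l}/\sigma$.

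The functions $\varphi_c$ have disjoint supports. Hence at most two of them change along an edge $e$, each by at most $\min\{1,2R_e/\delta\}$. Therefore

$$2^{5l}|N_{\sigma,l}|\le2\sum_ew_e\,\sigma\min\{1,\,18\cdot2^lR_e/\sigma\}^2.$$

For any $A>0$ we have $\sum_\sigma\sigma\min\{1,A/\sigma\}^2\le4A$. With Claim 2.1(c), this yields $\sum_\sigma|N_{\sigma,l}|\lesssim16^{-l}n$. Now define

$$S_{s,k}=\bigcup_{l\ge k}\ \bigcup_{2^{-200l}s\le\sigma\le s}N_{\sigma,l}.$$

These sets are nested, and $\sum_s|S_{s,k}|\lesssim\sum_{l\ge k}l\,16^{-l}n\lesssim8^{-k}n$.

Suppose the second alternative in (2.2) fails, and let $L=\log_2(d_ts)$. Since $z_t(s)\le2^{L/2}$ always holds, we must have $L>100k$. Moreover,

$$2^{L/4}<2^{L/2}z_t(s)=d_t\int_0^s\Pr_t[R(t,j)>x]\,dx\le\sum_{\sigma<s}\tau_t(\sigma).$$

The scales $\sigma<1/d_t$ contribute at most 2 to this sum, and there are at most $L+1$ others. So some $\sigma\in[2^{-L}s,s]$ has

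$$\tau_t(\sigma)\ge\frac{2^{L/4}-2}{L+1}\ge2^{L/20}.$$

Take $l=\lfloor L/100\rfloor\ge k$. Then $t$ is a $(\sigma,l)$-hub, and $\sigma\ge2^{-200l}s$. By maximality, some $c\in N_{\sigma,l}\subseteq S_{s,k}$ satisfies $R(t,c)\le2^{-l}\sigma/9\le2^{-k}s/9$. This gives the first alternative. □

### 2.3. Summing over Scales

We will apply the next observation three times.

**Claim 2.2.** *Fix $k\ge1$. Suppose that $|g_i(s)|\lesssim2^{76k}\beta_i\,\mu(s/s_i)$ for some $s_i>0$ and some $\beta_i\ge0$ with $\sum_i\beta_i^2\le n$. If $k\ge2$, suppose also that $\sum_{i,s}g_i(s)^2\lesssim8^{-k}n$. Then*

$$\sum_i\Big(\sum_s|g_i(s)|\Big)^2\lesssim4^{-k}n.$$

*Proof.* For $k=1$, use $\sum_s\mu(s/s_i)\lesssim1$. For $k\ge2$, the scales with $|\log_2(s/s_i)|>308k$ contribute $O(2^{-k}\beta_i)$ to the inner sum. Only $O(k)$ scales remain for each $i$. By Cauchy–Schwarz, their total contribution is $O(k8^{-k}n)$. □

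**Lemma 2.2** (Elimination Inequality)**.** *In every order, $\sum_ty_t^2\lesssim n$.*

*Proof.* Let $S_{s,0}=[n]$, and let $P_{s,k}$ be the orthogonal projection onto $\operatorname{span}\{X_c:c\in S_{s,k}\}$. The sets are nested, and are empty for large $k$. So for each $s$, the operators $Q_{s,k}=P_{s,k-1}-P_{s,k}$, $k\ge1$, are mutually orthogonal projections that sum to the identity. By Lemma 2.1,

$$\sum_s\operatorname{rank}Q_{s,k}\lesssim8^{-k}n\qquad(k\ge2).\tag{2.3}$$

For given $s$ and $k$, write $a=2^{-k}s/9$ and $Z_s(u)=Q_{s,k}X_u$. Define

$$b_{t,k}(s)=\sqrt{d_ta}\;\Pr_t\big[\|Z_s(j)-Z_s(t)\|\ge3\sqrt a\big].$$

If $R(t,j)\ge s$, then by Pythagoras the event in this definition occurs for some $k$. Hence

$$y_t\le\sqrt2\sum_s\sqrt{d_ts}\,\Pr_t[R(t,j)\ge s]\le3\sqrt2\sum_{k\ge1}2^{k/2}\sum_sb_{t,k}(s).$$

By Minkowski's inequality, it suffices to prove for each $k$ that

$$\sum_t\Big(\sum_sb_{t,k}(s)\Big)^2\lesssim4^{-k}n.\tag{2.4}$$

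Fix $k$, and write $b_t(s)=b_{t,k}(s)$.

*A single scale.* The Gaussian kernel is positive semidefinite. So there are unit vectors $\Psi(u)$ with $\langle\Psi(u),\Psi(v)\rangle=\exp(-\|Z_s(u)-Z_s(v)\|^2/a)$. They satisfy $\|\Psi(u)-\Psi(v)\|^2\le\frac2a\|Z_s(u)-Z_s(v)\|^2$, and

$$\|\nabla_t\Psi\|\ge|\langle\nabla_t\Psi,\Psi(t)\rangle|\ge(1-e^{-9})\,b_t(s)/\sqrt a.$$

Claim 2.1(b,c) therefore gives

$$\sum_tb_t(s)^2\lesssim\operatorname{rank}Q_{s,k}.\tag{2.5}$$

*The test function.* Let

$$f_s(u)=\min\big\{\sqrt a,\ (\|Z_s(u)\|-\sqrt a)_+\big\},\qquad F=\sum_sf_s.$$

The series converges, because $f_s\le\sqrt a$ and $f_s=0$ for large $s$. Since $f_s$ is a 1-Lipschitz function of $Z_s$,

$$\sum_t(\nabla_tf_s)^2=\mathcal E(f_s)\le\operatorname{rank}Q_{s,k}.\tag{2.6}$$

It is also a $\frac1{2\sqrt a}$-Lipschitz function of

$$\|Z_s(u)\|^2=\operatorname{Var}(X_u\mid X_{S_{s,k}})-\operatorname{Var}(X_u\mid X_{S_{s,k-1}}).$$

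So by Claim 2.1(d),

$$|f_s(u)-f_s(v)|\le\min\{R(u,v),a\}/\sqrt a.\tag{2.7}$$

Apply Claim 2.2 to the edges $e=uv$, with

$$g_e(s)=\sqrt{w_e}\,(f_s(u)-f_s(v)),\qquad\beta_e^2=w_eR_e,\qquad s_e=9\cdot2^kR_e.$$

Its hypotheses follow from (2.7), (2.6) and (2.3). We obtain

$$\sum_t(\nabla_tF)^2=\mathcal E(F)\lesssim4^{-k}n.\tag{2.8}$$

*Combining the scales.* Let $U_t$ be the set of scales $s$ with $\|Z_s(t)\|^2>a$. If $s\notin U_t$, then $f_s(t)=0$, while $f_s(j)=\sqrt a$ on the event that defines $b_t(s)$. As $f_s\ge0$, it follows that $b_t(s)\le\nabla_tf_s$. Thus

$$\sum_sb_t(s)\le\nabla_tF+\sum_{s\in U_t}b_t(s)+\sum_{s\in U_t}|\nabla_tf_s|.\tag{2.9}$$

If $s\in U_t$, the first alternative in (2.2) fails, so the second holds. Using $\|Z_s(j)-Z_s(t)\|^2\le R(t,j)$ and (2.7), both $b_t(s)$ and $|\nabla_tf_s|$ are then at most

$$\sqrt{d_t/a}\;\mathbb E_t\min\{R(t,j),a\}\le\sqrt{s/a}\;z_t(s)\lesssim2^{76k}\mu(d_ts).$$

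By (2.5), (2.6) and (2.3), Claim 2.2 now applies to each of the last two sums in (2.9), with $\beta_t=1$ and $s_t=1/d_t$. Together with (2.8), this proves (2.4). □

### 2.4. Concluding the Proof

*Proof of Theorem 1.1.* Fix $t$, and let $c\in\{0,\dots,t-1\}$ minimize $R(t,c)$. Then $\rho_t(1)\le d_tR(t,c)\le y_t^2$.

For $m\ge2$, put $V_j=X_j-X_c$ and $\ell=\mathbb E_t\|V_j\|$. By the choice of $c$, we have $\ell\le2y_t/\sqrt{d_t}$. If $\ell=0$, then $\rho_t(m)=1$. Otherwise, draw $m-1$ independent indices with probabilities $K_t(j)\|V_j\|/\ell$, and average the vectors $\ell V_j/\|V_j\|$. The result has mean $\mathbb E_tV_j$ and expected squared error at most $\ell^2/(m-1)$.

After adding $X_c$, some outcome is a combination of at most $m$ earlier attributes within squared distance $\ell^2/(m-1)$ of $\mathbb E_tX_j$. By Claim 2.1(a), in all cases

$$\rho_t(m)\le1+8y_t^2/m.$$

Lemma 2.2 now gives (1.2). If $m\ge2C\lambda$, then by concavity the average of (1.1) is at most $\frac\lambda2\log_2(1+C/m)-1\le-\frac12$.

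For the converse, let $X_t=G_0+G_t$, with independent standard normals $G_0,\dots,G_n$. The precision matrix is $I-\frac1{n+1}\mathbf 1\mathbf 1^T$, so $X$ is attractive. The variance of one attribute given $i$ others is $1+\frac1{i+1}$. Hence, for $t>m$,

$$\rho_t(m)=\frac{1+1/(m+1)}{1+1/t}.$$

Since $\log_2(1+x)\ge x$ on $[0,1]$, the condition $m+1<\lambda/2$ makes (1.1) positive from some round on. That round does not depend on $n$. □

## 3. Five Chunks Suffice, One Does Not

This section proves Theorem 1.2. We bound the average distance to the nearer of two random neighbors (Lemma 3.1), and turn that bound into a forecast (Lemma 3.2). We then construct the example for span one (Lemma 3.3).

**Preliminaries** For a fixed round $t$, put

$$Y_j=\sqrt{d_t}\,(X_j-\mathbb E_tX_{j'}),\qquad A_j=\|Y_j\|^2,\qquad B_t=\mathbb E_t\min\{A_j,A_{j'}\}.$$

Then $\mathbb E_tY_j=0$, $d_tR(t,j)=1+A_j$ and $d_tR(j,j')=\|Y_j-Y_{j'}\|^2$. The triangle inequality through $t$ becomes $\langle Y_j,Y_{j'}\rangle\ge-1$.

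### 3.1. A Scale-Free Potential

**Lemma 3.1.** *In every order, $\frac1n\sum_tB_t\le3.81$.*

*Proof.* Let $\psi(x)=x\ln x$, and define

$$\Phi_t=\sum_ew^t_e\,\psi(R_e)+\sum_{i\le t}\ln d_i,$$

where $e$ ranges over pairs in $\{0,\dots,t\}$. Thus $\Phi_0=0$.

The increments of $X$ along a spanning tree $T$ are the image of $X$ under a matrix of determinant $\pm1$. So Hadamard's inequality gives $\prod_{e\in T}R_e\ge1/\det\Theta$. Draw $T$ with probability proportional to $\prod_{e\in T}w_e$. By Kirchhoff's theorem [LP16, Chapter 4], it contains $e$ with probability $w_eR_e$. Taking expected logarithms gives

$$\Phi_n\ge0.\tag{3.1}$$

Next, use (2.1) and the identity $\frac12\mathbb E_t\|Y_j-Y_{j'}\|^2=\mathbb E_tA_j$. The terms containing $\ln d_t$ cancel, leaving

$$\Phi_{t-1}-\Phi_t=\tfrac12\mathbb E_t\psi(\|Y_j-Y_{j'}\|^2)-\mathbb E_t\psi(1+A_j).\tag{3.2}$$

Let $d\nu=d\theta/\theta^2$ on $(0,\infty)$, and put $q=1-e^{-\theta}$ and $v_t=1-\mathbb E_te^{-\theta A_j}$. We have

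$$\psi(x)=\int(e^{-\theta x}-1+xq)\,d\nu,\tag{3.3}$$

since both sides vanish at $x=0,1$ and have second derivative $1/x$. Expanding $e^{2\theta\langle Y_j,Y_{j'}\rangle}$ as a power series gives

$$\mathbb E_te^{-\theta\|Y_j-Y_{j'}\|^2}=\sum_{i\ge0}\frac{(2\theta)^i}{i!}\big\|\mathbb E_t\,e^{-\theta A_j}Y_j^{\otimes i}\big\|^2\ge(1-v_t)^2.$$

Substituting both facts into (3.2),

$$\Phi_{t-1}-\Phi_t\ge\int\Big(\tfrac12(1-v_t)^2-(1-q)(1-v_t)+\tfrac12-q\Big)d\nu=\tfrac12\int(v_t^2-2qv_t)\,d\nu.$$

Sum over $t$ and use (3.1), to get $\sum_t\int(v_t^2-2qv_t)\,d\nu\le0$. Consequently,

$$\sum_t\int v_t^2\,d\nu\le\sum_t\int(4qv_t-v_t^2)\,d\nu=\sum_t\int\big(4q^2-(2q-v_t)^2\big)\,d\nu.$$

Taking $x=2$ in (3.3) shows that $\int q^2d\nu=2\ln2$. For $\theta\ge3$ we have $2q-v_t\ge1-2e^{-3}>0.9$, so $\int(2q-v_t)^2d\nu\ge0.27$. On the other hand,

$$\int v_t^2\,d\nu\ge\mathbb E_t\int\big(1-e^{-\theta\min\{A_j,A_{j'}\}}\big)^2d\nu=2\ln2\cdot B_t.$$

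Therefore $\frac1n\sum_tB_t\le4-0.27/(2\ln2)<3.81$. □

### 3.2. A Forecast from Five Attributes

**Lemma 3.2.** *In every round, $\rho_t(5)\le(5.12+B_t)/4.5$.*

*Proof.* Represent $K_t$ as the law of $j(u)$, with $u$ uniform in $[0,1]$ and $A(u)=A_{j(u)}$ nonincreasing. Write $Y(u)=Y_{j(u)}$. Then $B_t=\int_0^12uA(u)\,du$.

The kernel $1+\langle Y(u),Y(u')\rangle$ is symmetric and nonnegative, and its rows integrate to 1. Using $g(u)g(u')\le\frac12(g(u)^2+g(u')^2)$, every probability density $g$ therefore satisfies

$$1+\Big\|\int gY\Big\|^2=\iint g(u)g(u')\big(1+\langle Y(u),Y(u')\rangle\big)\le\int g^2.\tag{3.4}$$

For $i=1,\dots,5$, let

$$I_i=\Big[\frac{i-1}5,\frac i5\Big],\qquad p_i=\frac{2i-1}{25},\qquad\omega=\sum_i\sqrt{p_i},\qquad\alpha_i=\frac{\sqrt{p_i}}\omega.$$

Draw independent points $u_i\in I_i$ with density $2u/p_i$, and predict $X_t$ by $\sum_i\alpha_iX_{j(u_i)}$. As $\sum_i\alpha_i=1$, the squared $L^2$ error of this prediction, multiplied by $d_t$, equals $1+\|\sum_i\alpha_iY(u_i)\|^2$.

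Average over the draws, and apply (3.4) to the density $g$ that equals $2u\alpha_i/p_i$ on $I_i$. This gives

$$\rho_t(5)\le\int g^2+\sum_i\alpha_i^2\,\mathbb EA(u_i)=\frac1{\omega^2}\Big(\sum_i\frac1{p_i}\int_{I_i}4u^2du+B_t\Big).$$

The last sum is $\frac4{15}\big(1+\frac73+\frac{19}5+\frac{37}7+\frac{61}9\big)<5.12$. Finally, $\omega^2=(1+\sqrt3+\sqrt5+\sqrt7+3)^2/25>4.5$. □

### 3.3. Retaining a Follower of Span One

**Lemma 3.3.** *Some attractive phenomenon with 55 attributes has an order in which $\prod_t\rho_t(1)>2^{55}$.*

*Proof.* Subdivide each edge of the complete graph $K_{10}$, and give all 90 resulting edges weight 1. Disclose the 45 midpoints first and the 10 original vertices last. Join the first midpoint to the ground by an edge of weight $\varepsilon$, so that $d_1=\varepsilon$.

A spanning tree of the subdivided graph consists of a spanning tree of $K_{10}$ and one half of each of the other 36 edges. By the matrix-tree theorem, $\prod_{t\ge2}d_t=10^8\cdot2^{36}$.

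The original vertices are at pairwise $R$-distance $0.4$. Ignoring the ground edge, which does not affect these distances or the following ones, each midpoint is the average of its two neighbors plus independent noise of variance $1/2$. So a midpoint is at distance at least $1/2$ from every original vertex, and at distance $1.1$ or $1.2$ from every other midpoint.

As $\varepsilon\to0$, we have $\operatorname{Var}X_j\to\infty$ for each $j\ge1$, while $\operatorname{Cov}(X_t-X_j,X_j)$ stays fixed. Hence $\operatorname{Var}(X_t\mid X_j)\to R(t,j)$, and

$$\lim_{\varepsilon\to0}\prod_t\rho_t(1)\ge10^8\cdot2^{36}\cdot1.1^{44}\cdot0.4^{10}=2^{55}\cdot\frac{1.1^{44}}{50}>1.3\cdot2^{55}.\qquad\square$$

### 3.4. Concluding the Proof

*Proof of Theorem 1.2.* Lemmas 3.1 and 3.2 give $\frac1n\sum_t\rho_t(5)\le8.93/4.5<1.985$. Each prefix $(X_1,\dots,X_t)$ is itself attractive, with weights $w^t$, so the same bound holds for it. By (1.1) and concavity,

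$$r_t\le r_0+t(\log_21.985-1)\le r_0-t/100.$$

For the second part, disclose independent copies of the phenomenon in Lemma 3.3, one after another. The guru remembers the current copy. Each round has expected score at least $-1$, and each complete copy has positive total expected score. So $r_0=55$ suffices. □

## 4. Beyond Attractive Phenomena

Recall that Theorem 1.3 asserts an $O(1/m)$ bound below walk radius one, and its failure just above.

*Proof of Theorem 1.3.* For the first part, let $X$ have precision $I-M$. Let $X'$ be an independent Gaussian with precision $I-|M|$, which is positive definite by assumption. Put $W^\pm=(X'\pm X)/\sqrt2$. The precision of $(W^+,W^-)$ has diagonal blocks $I-\frac12(|M|+M)$ and off-diagonal blocks $-\frac12(|M|-M)$, so this vector is attractive.

Order it as $W_1^+,W_1^-,W_2^+,W_2^-,\dots$, and denote its advantage ratios by $\rho_t^\pm(m)$. For any $J\subseteq[t-1]$, compute the conditional covariance determinant of $(W_t^+,W_t^-)$ in two ways:

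$$\operatorname{Var}(X_t\mid X_J)\operatorname{Var}(X'_t\mid X'_J)=\operatorname{Var}(W_t^+\mid W_J^\pm)\operatorname{Var}(W_t^-\mid W_J^\pm,W_t^+).$$

Let $J$ consist of the indices below $t$ that occur in the optimal sets for $\rho_t^+(m)$ and $\rho_t^-(m)$. Then $|J|\le2m$. Divide the identity by its instance for $J=[t-1]$. The factor coming from $X'$ is at least 1, so

$$\rho_t(2m)\le\rho_t^+(m)\,\rho_t^-(m).$$

Taking logarithms and applying Theorem 1.1 to the $2n$ attributes of $W$ proves the first part.

For the second part, let $G$ be a polynomial of degree $m$ with independent standard normal coefficients. Form a block of $2m+4$ attributes,

$$V_i=G(i)+\delta\zeta_i,\qquad V_i'=V_i+\delta'\zeta_i',\qquad i=1,\dots,m+2,$$

where the $\zeta_i,\zeta_i'$ are further independent standard normals. All covariances in the block are positive. Disclose $V_1,\dots,V_{m+2}$ first.

Any $m+1$ values of $G$ are linearly independent, and determine $G$. So as $\delta\to0$, the variance of $V_{m+2}$ given all its predecessors tends to zero, while its variance given any $m$ of them does not. Fix $\delta$ so that a guru of span $m+1$ has expected score at least $2m+4$ in that round. In every other round she gets at least $-1$, by using the follower's best set. Independent copies of the block, disclosed in turn, therefore have retention complexity at most $m+1$.

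Finally, the precision of a block is the matrix of the quadratic form

$$v^T\operatorname{Cov}(V)^{-1}v+(\delta')^{-2}\sum_i(v_i-v_i')^2.$$

As $\delta'\to0$, the normalized matrix $|M|$ tends to the adjacency matrix of a perfect matching. So the walk radius tends to 1. Taking independent copies does not change it. □

## Appendices

### A. Networks

*Proof of Claim 2.1.* Let $\mathcal E_t$ be the energy defined by $w^t$ on $\{0,\dots,t\}$. The edges at $t$ contribute

$$d_t\,\mathbb E_t\|f(j)-f(t)\|^2=\|\nabla_tf\|^2+\tfrac{d_t}2\,\mathbb E_t\|f(j)-f(j')\|^2.$$

The last term is the energy of the weights added in (2.1). Hence $\mathcal E_t(f)=\mathcal E_{t-1}(f)+\|\nabla_tf\|^2$. Summing over $t$ gives the identity in (b). The inequality in (b) follows from $\mathcal E\ge\mathcal E_t$.

By (b), the density of $X$ is proportional to $\prod_te^{-(\nabla_tx)^2/2}$. The map $x\mapsto(-\nabla_tx)_t$ is triangular, with diagonal entries $\sqrt{d_t}$. So the variables $-\nabla_tX=\sqrt{d_t}\,\xi_t$ are independent standard normals, which gives (a).

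These variables form an orthonormal basis of $\operatorname{span}(X_1,\dots,X_n)$. Hence $\mathcal E(PX)=\sum_t\|P\sqrt{d_t}\,\xi_t\|^2=\operatorname{tr}P$, which gives (c).

For (d), recall from [LP16, Chapter 2] that $R$ is the effective resistance of the network, that effective resistance is a metric, and that it does not increase when vertices are identified. The quantity $\operatorname{Var}(X_u\mid X_S)$ is the resistance from $u$ to the ground after $S$ is identified with the ground. The triangle inequality in that network gives the Lipschitz bound. □

## References

[AOV18] Nima Anari, Shayan Oveis Gharan, and Cynthia Vinzant. Log-concave polynomials, entropy, and a deterministic approximation algorithm for counting bases of matroids. In *FOCS*, 2018.

[BKZ26] Yves Baumann, Rasmus Kyng, and Gernot Zöcklein. VAC: A volume-sampling-based elimination rule for approximate Cholesky factorization. arXiv:2609.20241, 2026.

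[BS17] Eli Ben-Sasson and Eden Saig. Collaborative Discovery: A study of Guru–Follower dynamics. *ECCC*, Report 160, Revision 1, 2017.

[Fos49] Ronald M. Foster. The average impedance of an electrical network. In *Reissner Anniversary Volume*, 1949.

[Gre96] Keith D. Gremban. *Combinatorial preconditioners for sparse, symmetric, diagonally dominant linear systems*. PhD thesis, Carnegie Mellon University, 1996.

[Gui18] Joseph Guinness. Permutation and grouping methods for sharpening Gaussian process approximations. *Technometrics*, 60(4), 2018.

[KLP+16] Rasmus Kyng, Yin Tat Lee, Richard Peng, Sushant Sachdeva, and Daniel A. Spielman. Sparsified Cholesky and multigrid solvers for connection Laplacians. In *STOC*, 2016.

[KR83] Samuel Karlin and Yosef Rinott. M-matrices as covariance matrices of multinormal distributions. *Linear Algebra and its Applications*, 52/53, 1983.

[KS16] Rasmus Kyng and Sushant Sachdeva. Approximate Gaussian elimination for Laplacians: fast, sparse, and simple. In *FOCS*, 2016.

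[KSGK24] Myeongjong Kang, Florian Schäfer, Joseph Guinness, and Matthias Katzfuss. Asymptotic properties of Vecchia approximation for Gaussian processes. arXiv:2401.15813, 2024.

[LP16] Russell Lyons and Yuval Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.

[Mil56] George A. Miller. The magical number seven, plus or minus two. *Psychological Review*, 63(2), 1956.

[MJW06] Dmitry M. Malioutov, Jason K. Johnson, and Alan S. Willsky. Walk-sums and belief propagation in Gaussian graphical models. *Journal of Machine Learning Research*, 7, 2006.

[Pis81] Gilles Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.

[SKLV18] Vatsal Sharan, Sham Kakade, Percy Liang, and Gregory Valiant. Prediction with a short memory. In *STOC*, 2018.

[SKO21] Florian Schäfer, Matthias Katzfuss, and Houman Owhadi. Sparse Cholesky factorization by Kullback–Leibler minimization. *SIAM Journal on Scientific Computing*, 43(3), 2021.

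[Vec88] Aldo V. Vecchia. Estimation and model identification for continuous spatial processes. *Journal of the Royal Statistical Society, Series B*, 50(2), 1988.
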